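# The Number of Solutions of the Robust Estimating Equations for One-Covariate Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wong, Yao and Lee define a robust fit for generalized additive models as the solution of estimating equations scaled by the reciprocal of the expected derivative of Huber's function. For binomial and Poisson responses this scaling has jumps. This article asks whether the equations can then be solved. We treat uncontaminated data with one covariate, an algebraic cutoff $c>1$, and $p$ cubic B-splines with $n^{\epsilon}\le p\le n^{1/5-\epsilon}$ and a moderate nonrandom penalty. The true curve is assumed smooth and transversal to the levels at which the score is not smooth. If it crosses a jump level $K$ times, the number of solutions with values in a fixed bounded interval converges in distribution to a product of $K$ independent geometric variables of mean one. In particular, such a solution exists with probability tending to $2^{-K}$. When $K\ge1$, with probability tending to one none of these solutions maximizes the robust quasi-likelihood. A continuous scaling restores existence and uniqueness.

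**Key Words:** Compound Poisson process; Discontinuous estimating equation; Huber function; Multiple roots; Penalized spline; Robust quasi-likelihood.

## 1 Introduction

Generalized additive models (GAMs; Hastie and Tibshirani, 1990) describe the mean of a binary or count response through smooth functions of covariates. Several outlier-resistant versions start from the estimating equations of Cantoni and Ronchetti (2001), which apply Huber's function $\phi_c$ to the Pearson residual $r$. Examples are Alimadad and Salibian-Barrera (2011), Croux *et al.* (2012), and Wong, Yao and Lee (2014), hereafter WYL. Aeberhard *et al.* (2021) and Kalogridis *et al.* (2023) robustify the objective function instead.

A distinctive feature of WYL is that each score is multiplied by $\zeta=1/E\{\phi'(r)\}$, evaluated at the fitted mean. Their theory assumes a twice differentiable $\phi$. For practical use they propose $\phi_c$ itself, for which $\zeta=1/\Pr(|r|\le c)$. If the response is discrete, this is a discontinuous function of the fitted mean. WYL also report that their algorithm converges faster when $\zeta$ is no longer updated after about ten iterations. This raises a basic question: do the equations have a solution, and if so, how many?

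We answer this question for spline fits with one covariate, under assumptions (A.1)–(A.4) below. Each point at which the true curve crosses a jump of $\zeta$ multiplies the number of solutions by an independent factor, which in the limit equals $j=0,1,2,\ldots$ with probability $2^{-j-1}$. The family, the link, the cutoff and the size of the jumps affect the limit only through the number of crossings. When there is no solution, the algorithm with $\zeta$ updated cannot converge within the range considered, whatever its starting value. Freezing $\zeta$ therefore does more than save time.

The closest earlier result that we know is that of Reeds (1985), who found a Poisson limit for the number of spurious local maxima of the Cauchy location likelihood. Small *et al.* (2000) review multiple roots more generally. Reeds's extra roots lie far from the true value, whereas all the roots here are close to it and there may be none. Buckley and James (1979) observed that a discontinuous estimating function can make an iteration oscillate, and compound Poisson limits are familiar from threshold models (Chan, 1993). We are not aware of earlier work on the solvability of the WYL equations.

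Section 2 sets out the equations and Section 3 gives the limit law. Section 4 draws consequences for computation, Section 5 evaluates the law for the test functions of WYL, and Section 6 concludes. Proofs are in the appendices.

## 2 Background

### 2.1 Notation and Definitions

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent and identically distributed. The covariate has a positive Lipschitz density $\rho$ on $[0,1]$. Given $x_i$, the response has distribution $P_{f(x_i)}$. Here $P_t$ is a Poisson distribution, or a binomial distribution with a fixed number of trials, with mean $\mu(t)$ and variance $V\{\mu(t)\}$. The inverse link $\mu$ is three times continuously differentiable with $\mu'>0$. Expectation under $P_t$ is written $E_t$.

Put $r(y,t)=\{y-\mu(t)\}/V^{1/2}\{\mu(t)\}$ and $\phi_c(r)=\max\{-c,\min(r,c)\}$. The score of WYL is $\psi(y,t)=\zeta(t)\xi(y,t)$, where

$$
\xi(y,t)=\frac{\mu'(t)}{V^{1/2}\{\mu(t)\}}\big[\phi_c\{r(y,t)\}-E_t\phi_c\{r(\cdot,t)\}\big],\qquad \zeta(t)=\frac1{P_t\{|r(\cdot,t)|\le c\}}. \tag{1}
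$$

For a basis $\mathbf b=(b_1,\ldots,b_p)^{\mathrm T}$, write $\eta_\beta(x)=\mathbf b(x)^{\mathrm T}\beta$. With a penalty matrix $\mathbf S$, their estimating equations are

$$
\Psi(\beta):=\sum_{i=1}^n\psi\{y_i,\eta_\beta(x_i)\}\,\mathbf b(x_i)-\mathbf S\beta=\mathbf 0. \tag{2}
$$

Fix a bounded open interval $I$ that contains the range of $f$ and whose closure lies in the domain of $\mu$. Call $\beta$ *admissible* if $\eta_\beta([0,1])\subset I$, and let $R_n$ be the number of admissible solutions of (2). An admissible $\beta$ is a *limit solution* if $\Psi(\beta^{(j)})\to\mathbf 0$ for some sequence $\beta^{(j)}\to\beta$. Every admissible solution is a limit solution.

In the Poisson case, all sufficiently large responses have the same score throughout $I$, and we pool them into one value. The response then takes values in a finite set $\mathcal Y$.

### 2.2 Jumps of the Scaling Function

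The residual $r(y,t)$ is strictly decreasing in $t$. Hence, as $t$ increases through a level at which $r(y,t)=c$, the value $y$ enters the event $\{|r|\le c\}$. At a level where $r(y,t)=-c$, it leaves. So $\zeta$ jumps at every such level, unless two values of equal probability enter and leave together.

For example, with binary data, the logit link and $c=1.2$, the levels are $t=\pm2\log1.2$. At each of them $\zeta$ jumps between $1$ and about $1.69$.

## 3 The Number of Solutions

The result holds for a general score $\psi$ and a general family $P_t$ on a finite set $\mathcal Y$, provided that each $P_t(y)$ is positive and twice continuously differentiable near $\bar I$. We assume the following.

**(A.1)** There is a finite set $\mathcal T\subset I$ of *critical levels* such that, on each component of $I\setminus\mathcal T$, every $\psi(y,\cdot)$ is the restriction of a twice continuously differentiable function on $\mathbb R$. For some $\kappa>0$ and all $t,t'\in I$,

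$$
E_t\psi(\cdot,t)=0,\qquad (t'-t)\,E_{t'}\psi(\cdot,t)\ge\kappa(t'-t)^2 .
$$

Put $\chi_t(y)=\psi(y,t+)-\psi(y,t-)$, and call $t$ a *jump level* if $\chi_t$ is not identically zero.

**(A.2)** At each jump level, either all ratios of the nonzero values of $\chi_t$ are rational, or at least one ratio is irrational and not a Liouville number.

Recall that an irrational $\alpha$ is not a Liouville number if $\langle m\alpha\rangle\ge\kappa m^{-\nu}$ for some $\kappa,\nu>0$ and all integers $m\ge1$. Here $\langle\cdot\rangle$ is the distance to the nearest integer. The role of (A.2) is explained after Lemma A5. Both assumptions hold for any cutoff $c>1$ with a finite decimal expansion, by the next result.

**Proposition 1.** *For binomial or Poisson responses and any algebraic number $c>1$, the score (1) satisfies (A.1) and (A.2), with $\mathcal T=\{t\in I:|r(y,t)|=c\text{ for some }y\}$.*

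**(A.3)** The function $f$ is twice continuously differentiable. Every $x$ with $f(x)\in\mathcal T$ lies in $(0,1)$ and has $f'(x)\ne0$.

**(A.4)** The basis consists of cubic B-splines on equally spaced knots, and $\mathbf S=2\lambda\int_0^1\mathbf b''\mathbf b''^{\mathrm T}dx$. The numbers $p$ and $\lambda$ are nonrandom and satisfy $n^\epsilon\le p\le n^{1/5-\epsilon}$ and $0\le\lambda\le Cnp^{-4}$ for some $\epsilon,C>0$.

This includes the usual choice $p\asymp n^{1/9}$ for cubic regression splines. Let $K$ be the number of points $x$ at which $f(x)$ is a jump level. It is finite by (A.3).

**Theorem 1.** *Assume (A.1)–(A.4). Then*

$$
R_n\xrightarrow{d}G_1G_2\cdots G_K,
$$

*where the $G_k$ are independent with $\Pr(G_k=j)=2^{-j-1}$ for $j\ge0$, and an empty product equals one. In particular,*

$$
\Pr(R_n\ge1)\to2^{-K},\qquad \Pr(R_n=1)\to4^{-K}.
$$

*Moreover, with probability tending to one, every limit solution is a solution, and the curves of any two admissible solutions differ uniformly by at most $Cp^2(\log n)^2/n$.*

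The last bound is of smaller order than the standard error $(p/n)^{1/2}$. Multiple solutions are thus statistically indistinguishable.

The following informal picture may help. Guess the point $s$ at which the fitted curve crosses a jump level, and solve the smooth equations that result from this guess. The guess is correct if the resulting curve crosses the level at $s$. As $s$ moves, the discrepancy drifts steadily, and it jumps whenever $s$ passes a design point. A solution arises only when the discrepancy reaches zero by drifting, not when it jumps over zero. The drift between design points is about $p$ times smaller than a jump. In that limit the discrepancy hits zero with probability $1/2$, and after each hit it returns with probability $1/2$.

## 4 Consequences for Computation

### 4.1 The Pseudo Data Algorithm

Let $\mathbf X$ have rows $\mathbf b(x_i)^{\mathrm T}$, and let $\mathbf W_j$ be diagonal with entries $\mu'^2/V(\mu)$ evaluated at $\eta_{\beta^{(j)}}(x_i)$. With $\zeta$ updated at every step, the weighted fit to pseudo data in Section 3.2 of WYL amounts to

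$$
(\mathbf X^{\mathrm T}\mathbf W_j\mathbf X+\mathbf S)(\beta^{(j+1)}-\beta^{(j)})=\Psi(\beta^{(j)}). \tag{3}
$$

An admissible limit of this iteration is a limit solution, and every solution is a fixed point. Theorem 1 and Proposition 1 therefore give the following.

**Corollary 1.** *Take the score (1) with algebraic $c>1$, and assume (A.3) and (A.4). With probability tending to $1-2^{-K}$, there is no starting value from which (3) converges to an admissible limit.*

Freezing $\zeta$ replaces (2) by equations that are continuous in $\beta$, which removes this obstruction.

### 4.2 The Robust Quasi-Likelihood

WYL also describe their estimator as the maximizer of a penalized robust quasi-likelihood. We take this to be the primitive of $\Psi$,

$$
\mathcal Q(\beta)=\sum_{i=1}^n\int_{t_0}^{\eta_\beta(x_i)}\psi(y_i,t)\,dt-\tfrac12\beta^{\mathrm T}\mathbf S\beta,
$$

with any fixed $t_0\in I$. The two definitions disagree even when solutions exist.

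**Theorem 2.** *Assume (A.1)–(A.4) and $K\ge1$. With probability tending to one, no admissible solution of (2) maximizes $\mathcal Q$ over the admissible set.*

### 4.3 Continuous Scalings

Two continuous choices are $\zeta\equiv1$, as in Cantoni and Ronchetti (2001), and $\zeta(t)=1/E_t\{r\phi_c(r)\}$. For normal responses the second coincides with the scaling of WYL, by integration by parts. Appendix B shows that both satisfy (A.1). They have no jump levels, so Theorem 1 applies with $K=0$.

**Corollary 2.** *For binomial or Poisson responses, either of these scalings and any $c>1$, assumptions (A.3) and (A.4) imply $\Pr(R_n=1)\to1$.*

## 5 Examples

The test functions of WYL are

$$
f_1(x)=4\cos\{2\pi(1-x)^2\},\qquad f_2(x)=-10x^2-2x+5 .
$$

The first crosses every level in $(-4,4)$ twice. The second crosses every level in $(-7,5)$ once. For binary data the two jump levels were found in Section 2.2.

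For Poisson data with the log link and $c=1.6$, a level is critical when $\mu\pm1.6\sqrt\mu$ is a nonnegative integer. The two signs give $66+43$ levels in the range of $f_1$ and $167+129$ in the range of $f_2$. In these ranges the signs give the same level only at $\mu=25$ and $\mu=100$. There the two probabilities involved have ratios $25^{16}/(18\cdots33)$ and $100^{32}/(85\cdots116)$, neither of which equals one. All critical levels are therefore jump levels, and (A.3) holds.

**Table 1:** Limiting probability that an admissible solution exists.

| Response | $c$ | Function | $K$ | $\lim\Pr(R_n\ge1)$ |
|---|---|---|---|---|
| binary | 1.2 | $f_1$ | 4 | $1/16$ |
| binary | 1.2 | $f_2$ | 2 | $1/4$ |
| Poisson | 1.6 | $f_1$ | 216 | $2^{-216}$ |
| Poisson | 1.6 | $f_2$ | 294 | $2^{-294}$ |

These are limits under (A.4). They are not claims about the basis or the sample sizes used in the simulations of WYL.

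## 6 Concluding Remarks

Under the conditions above, each crossing of a jump in the scaling halves the limiting probability that the robust estimate exists. This concerns exact solvability and does not imply that a fit with frozen $\zeta$ is inaccurate. A continuous scaling avoids the problem and is the natural default.

We have not treated several covariates, a data-driven $\lambda$, or solutions that leave $I$. With several covariates the crossing points become hypersurfaces, and we expect a different law.

## A Auxiliary Lemmas and Proofs

The proof first confines all solutions to short windows around the crossings. It then linearizes the equations inside these windows and counts the zeros of the resulting jump processes.

Throughout, $n$ is large, and $C$ and $\kappa$ are positive constants that may change from line to line. The Euclidean norm is $\|\cdot\|$ and the maximum norm is $|\cdot|$. Put

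$$
h=1/p,\quad N=nh,\quad \Lambda=\log n,\quad L=p^2n^{\epsilon/2},\quad \theta=n^{-4\epsilon}.
$$

By (A.4),

$$
\Lambda\sqrt n\le Nh^{3/2},\qquad h^{5/4}\sqrt L\le1,\qquad L^2/n+\Lambda L^{3/2}/N\le2\theta h. \tag{4}
$$

We use these standard properties of B-splines (de Boor, 2001):

- each $b_j$ has support of length at most $Ch$, and $b_jb_l=0$ for $|j-l|>3$;
- $1/4\le\|\mathbf b(x)\|^2\le1$, $\int\eta_\beta^2\asymp h\|\beta\|^2$, and $\|\mathbf b^{(j)}(x)\|\le Ch^{-j}$ for $j\le2$;
- some $\beta^*$ satisfies $\sup|\eta_{\beta^*}^{(j)}-f^{(j)}|\le Ch^{2-j}$ for $j\le2$.

It follows that $\mathbf S$ is banded, $\|\mathbf S\|\le CN$ and $\beta^{*\mathrm T}\mathbf S\beta^*\le Cnh^4$. Hence $\|\mathbf S\beta^*\|\le CNh^{3/2}$.

Let $\mathcal E$ be the event that the $x_i$ are distinct and that, for every interval $A$ and every $y$, the count $\#\{i:x_i\in A,\,y_i=y\}$ is within $\Lambda(\sqrt{n|A|}+\Lambda)$ of its mean. Bernstein's inequality and a grid of mesh $1/n$ give $\Pr(\mathcal E^c)\le e^{-\kappa\Lambda^2}$. On $\mathcal E$, integration by parts gives

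$$
\Big|\sum_{x_i\in A}F(x_i,y_i)-n\int_AE_{f(x)}F(x,\cdot)\,\rho(x)\,dx\Big|\le C\|F\|_A\,\Lambda\big(\sqrt{n|A|}+\Lambda\big) \tag{5}
$$

for all $F$ and $A$ simultaneously. Here $\|F\|_A$ is the maximum over $y$ of the supremum norm plus the total variation of $F(\cdot,y)$ on $A$. Lemmas A1–A4 are deterministic statements on $\mathcal E$.

**Lemma A1.** *(Localization). Every limit solution satisfies $\|\beta-\beta^*\|\le Ch^{3/2}$.*

**Proof of Lemma A1.** Let $\beta$ be admissible. On the support of $b_j$, the spline $\eta_\beta$ has a bounded number of monotone pieces. Since $\psi(y,\cdot)$ has bounded variation, (5) applies to $\psi\{y,\eta_\beta(x)\}b_j(x)$ with a bounded norm. Writing $\bar\psi(x)=E_{f(x)}\psi\{\cdot,\eta_\beta(x)\}$, we obtain

$$
\Big\|\Psi(\beta)-n\int\bar\psi\,\mathbf b\,\rho+\mathbf S\beta\Big\|\le C\Lambda\sqrt{pN}\le CNh^{3/2}.
$$

By (A.1), $(f-\eta_\beta)\bar\psi\ge\kappa(f-\eta_\beta)^2$ and $|\bar\psi|\le C|f-\eta_\beta|$. Using also $|\eta_{\beta^*}-f|\le Ch^2$ and $(\beta-\beta^*)^{\mathrm T}\mathbf S\beta\ge(\beta-\beta^*)^{\mathrm T}\mathbf S\beta^*$, we get

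$$
(\beta^*-\beta)^{\mathrm T}\Psi(\beta)\ge\kappa N\|\beta-\beta^*\|^2-CNh^{3/2}\|\beta-\beta^*\|-CNh^3 .
$$

Apply this along the sequence that defines a limit solution. ∎

Let $a_1<\cdots<a_{K_0}$ be all the points with $t_k:=f(a_k)\in\mathcal T$. Exactly $K$ of the $t_k$ are jump levels. For $k=0,\ldots,K_0$, let $\psi_k$ be a smooth extension of $\psi$ from the component of $I\setminus\mathcal T$ that $f$ occupies between $a_k$ and $a_{k+1}$, where $a_0=0$ and $a_{K_0+1}=1$.

By subtracting its mean, we arrange that $E_t\psi_k(\cdot,t)=0$ near that component too. Differentiating this identity and using (A.1) gives, after reducing $\kappa$,

$$
-E_t\,\partial_t\psi_k(\cdot,t)=\sum_y\psi_k(y,t)\,\partial_tP_t(y)\ge\kappa \tag{6}
$$

on a neighborhood of the component.

Define

$$
\mathcal B=\{\beta:\|\beta-\beta^*\|\le h^{4/3}\},\qquad \mathcal S=\{s\in\mathbb R^{K_0}:|s-a|\le h^{5/4}\}.
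$$

Every $\beta\in\mathcal B$ is admissible and satisfies

$$
|\eta_\beta-f|\le Ch^{4/3},\qquad|\eta_\beta'-f'|\le Ch^{1/3},\qquad|\eta''_\beta|\le Ch^{-2/3}. \tag{7}
$$

By (A.3), $\eta_\beta$ is then strictly monotone near each $a_k$, and it meets $\mathcal T$ at exactly $K_0$ points $\sigma_k(\beta)=a_k+O(h^{4/3})$. Also $|\sigma(\beta)-\sigma(\beta')|\le C\|\beta-\beta'\|$ on $\mathcal B$.

For $s\in\mathcal S$, let $\Psi_s$ be (2) with $\psi_k$ used whenever $s_k<x_i\le s_{k+1}$, where $s_0=-\infty$ and $s_{K_0+1}=\infty$. If $\beta\in\mathcal B$ and no $\sigma_k(\beta)$ is a design point, then $\Psi(\beta)=\Psi_{\sigma(\beta)}(\beta)$.

Let $\mathcal D$ be the finite set of all differences of two of the numbers $\psi(y,t-),\psi(y,t),\psi(y,t+)$, for $y\in\mathcal Y$ and $t\in\mathcal T$. Passing to a subsequence in the definition shows that a limit solution satisfies

$$
\Psi_s(\beta)+\sum_ke_k\mathbf b(s_k)=\mathbf 0 \tag{8}
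$$

with $s=\sigma(\beta)$ and $e_k\in\mathcal D$. Here $e_k=0$ unless $s_k$ is a design point.

A *window* is a product $J=\prod_kJ_k\subset\mathcal S$ of intervals of length $L/n$. For $s\in J$, let $\Psi_J$ be $\Psi_s$ with all observations in $\bigcup_kJ_k$ deleted. It does not depend on $s$.

**Lemma A2.** *(Smooth equations). Throughout $\mathcal B$, the negative Jacobians of $\Psi_s$ and $\Psi_J$ are symmetric and banded, with eigenvalues in $[\kappa N,CN]$. These functions have unique zeros $\beta_s$ and $\beta_J$ in $\mathcal B$, both within $Ch^{3/2}$ of $\beta^*$. With $D=n|s-s'|$,*

$$
\|\beta_s-\beta_{s'}\|\le C(\Lambda\sqrt D+\Lambda^2+Dh^{5/4})/N,\qquad \|\beta_s-\beta_J\|\le C\Lambda\sqrt L/N\quad(s\in J). \tag{9}
$$

**Proof of Lemma A2.** By (5), each entry of the negative Jacobian of $\Psi_s$ is within $C\Lambda\sqrt N$ of the corresponding entry of $n\int w\,\mathbf b\mathbf b^{\mathrm T}\rho+\mathbf S$. The weight $w$ lies in $[\kappa,C]$ by (6) and (7). Deleting a window changes the matrix by $O(L)=o(N)$. Since the matrices are banded, the eigenvalue bounds follow.

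Let $A$ be a subinterval of $[a_k-h^{5/4},a_k+h^{5/4}]$ of length $D/n$, and let $l\in\{k-1,k\}$. Only boundedly many $b_j$ are nonzero on $A$, and the conditional mean of $\psi_l\{y,\eta_\beta(x)\}$ is $O(h^{5/4})$ there. So (5) gives

$$
\Big\|\sum_{x_i\in A}\psi_l\{y_i,\eta_\beta(x_i)\}\mathbf b(x_i)\Big\|\le C(\Lambda\sqrt D+\Lambda^2+Dh^{5/4}). \tag{10}
$$

For $D\le L$ the right side is at most $C\Lambda\sqrt L$, by (4).

At $\beta^*$ the conditional means of all scores are $O(h^2)$. Hence (5), (4) and (10) bound both $\|\Psi_s(\beta^*)\|$ and $\|\Psi_J(\beta^*)\|$ by $CNh^{3/2}$. Each function is the gradient of a strongly concave function on $\mathcal B$, which therefore has its maximum within $Ch^{3/2}$ of $\beta^*$, in the interior. Finally, $\Psi_s-\Psi_{s'}$ and $\Psi_s-\Psi_J$ consist of boundedly many sums of the form (10). Strong concavity gives (9). ∎

If $K_0=0$, Lemmas A1 and A2 already prove Theorem 1. Assume from now on that $K_0\ge1$.

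**Lemma A3.** *(Location of the crossings). There is a point $\hat s=a+O(h^{4/3})$, depending only on the data, with the following properties.*

*(i) Every limit solution satisfies $n|\sigma(\beta)-\hat s|\le C\Lambda^2p^2$ and $\|\beta-\beta_{\hat s}\|\le C\Lambda^2p^2/n$.*

*(ii) If a window $J$ contains $\hat s$ or $\sigma(\beta_J)$, then $n|\sigma(\beta_J)-\hat s|\le C\Lambda Ln^{-\epsilon/4}$.*

**Proof of Lemma A3.** The map $\Phi(s)=\sigma(\beta_s)$ sends $\mathcal S$ into itself. By (9),

$$
n|\Phi(s)-\Phi(s')|\le\tfrac12n|s-s'|+C\Lambda^2p^2 .
$$

Let $\hat s$ be the result of $\lceil\log_2n\rceil$ iterations of $\Phi$ from $a$. Then $n|\Phi(\hat s)-\hat s|\le C\Lambda^2p^2$, and consequently

$$
n|s-\hat s|\le2n|\Phi(s)-s|+C\Lambda^2p^2\qquad(s\in\mathcal S). \tag{11}
$$

For a limit solution with $s=\sigma(\beta)$, equation (8) gives $\|\beta-\beta_s\|\le C/N$, so that $n|\Phi(s)-s|\le Cp$. Now (i) follows from (11) and (9).

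For $s\in J$, (9) gives $n|\Phi(s)-\sigma(\beta_J)|\le C\Lambda p\sqrt L=C\Lambda Ln^{-\epsilon/4}$. To obtain (ii), take $s=\hat s$, or take $s=\sigma(\beta_J)$ and use (11). ∎

Suppose that $\bar s=\sigma(\beta_J)$ lies in $J$. Let $\mathbf M$ be the negative Jacobian of $\Psi_J$ at $\beta_J$, and put $H_k=\mathbf b(\bar s_k)^{\mathrm T}\mathbf M^{-1}\mathbf b(\bar s_k)\asymp1/N$. For $x\in J_k$ define

$$
Z_k(x)=\sum_{x_i\in J_k,\,x_i\le x}\psi_{k-1}(y_i,t_k)+\sum_{x_i\in J_k,\,x_i>x}\psi_k(y_i,t_k),
$$

$$
Y_k(x)=\frac{\eta'_{\beta_J}(\bar s_k)}{H_k}(x-\bar s_k)+Z_k(x).
$$

**Lemma A4.** *(Expansion in a window). If $s\in J$ and $\beta\in\mathcal B$ satisfy (8) with $e_k\in\mathcal D$, then*

$$
\eta_\beta(s_k)-t_k=H_k\{Y_k(s_k)+e_k+O(\theta h)\}.
$$

**Proof of Lemma A4.** Put $\Delta=\Lambda\sqrt L/N$. By Lemma A2, $\|\beta-\beta_J\|\le C\Delta$. Taylor's theorem and the local support of the basis give

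$$
\Psi_J(\beta)=-\mathbf M(\beta-\beta_J)+O(N\Delta^2).
$$

Now consider the $O(L)$ deleted observations. On $J_k$ we have $|\eta_\beta-t_k|\le C(L/n+\Delta)$. Replacing $\eta_\beta(x_i)$ by $t_k$ in their scores therefore costs $O(L^2/n+L\Delta)$.

Next replace $\mathbf b(x_i)$ by $\mathbf b(\bar s_k)$. The function $\psi_l(y,t_k)\{b_j(x)-b_j(\bar s_k)\}$ has norm $O(L/N)$ in (5) and conditional mean $O(h^{5/4}L/N)$. By (4), this replacement costs $O(L\Delta)$. Replacing $\mathbf b(s_k)$ by $\mathbf b(\bar s_k)$ in (8) costs $O(L/N)$. Since $N\Delta^2\le L\Delta$, (4) yields

$$
\mathbf M(\beta-\beta_J)=\sum_k\{Z_k(s_k)+e_k\}\,\mathbf b(\bar s_k)+O(\theta h).
$$

For $k\ne l$ we have $|\mathbf b(\bar s_k)^{\mathrm T}\mathbf M^{-1}\mathbf b(\bar s_l)|\le Ce^{-\kappa p}$. Indeed, the Neumann series of $\mathbf M^{-1}$ converges geometrically, and its $j$th term has bandwidth at most $3j$ (as in Demko *et al.*, 1984). These cross terms are negligible because $p\ge n^\epsilon$.

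Finally, by (7),

$$
\eta_\beta(s_k)-t_k=\eta'_{\beta_J}(\bar s_k)(s_k-\bar s_k)+\mathbf b(\bar s_k)^{\mathrm T}(\beta-\beta_J)+O(h^{-2/3}L^2/n^2+L\Delta/N).
$$

The remainder is $O(\theta h/N)$ by (4). ∎

The next lemma supplies the constant $1/2$. Its use of the Markov property and of Fourier inversion is classical (Bertoin, 1996). Visit counts of compound Poisson processes with drift and one-sided jumps are studied by Lambert and Simatos (2012). Diophantine effects on the recurrence of random walks appear in Lachièze-Rey (2021).

**Lemma A5.** *(Visits under a vanishing drift). Let $\chi_1,\chi_2,\ldots$ be independent copies of a variable with mean zero, variance $v>0$ and finitely many values. Suppose these values satisfy the condition in (A.2). Let $T_1<T_2<\cdots$ be an independent Poisson process of unit rate, and put*

$$
Y(u)=\delta u+\sum_{T_j\le u}\chi_j,\qquad R(z)=\#\{u>0:Y(u)=z\}.
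$$

*As $\delta\downarrow0$ and $z\to\infty$, at any relative rates, $\Pr\{R(z)=j\}\to2^{-j-1}$. For all small $\delta$, all real $z$ and all $w>0$,*

$$
E\,\#\{j:|Y(T_j)-z|\le w\}\le Cw/\delta. \tag{12}
$$

**Proof of Lemma A5.** Let $U(z)=ER(z)$. We show that $U(z)\to1$ as $\delta\downarrow0$, both for $z=0$ and for $z\to\infty$.

Write $\Sigma_j=\chi_1+\cdots+\chi_j$. Let $\gamma_j(u)=e^{-u}u^j/j!$ for $u>0$, and $\gamma_j(u)=0$ otherwise. A visit after exactly $j$ jumps can occur only at time $(z-\Sigma_j)/\delta$. Hence

$$
U(z)=\sum_{j\ge0}E\gamma_j\{(z-\Sigma_j)/\delta\}. \tag{13}
$$

Each fixed term tends to zero in both cases, so we may start the sum at any fixed $j_0\ge1$. Multiply the $j$th term by $(1-q)^j$, where $0<q<1/2$. If $\varphi$ is the characteristic function of $\chi_1$, Fourier inversion turns the sum into

$$
\frac\delta{2\pi}\int e^{-i\tau z}\,\frac{\omega(\tau)^{j_0}}{A(\tau)}\,d\tau,\qquad \omega=\frac{(1-q)\varphi}{1-i\delta\tau},\qquad A=1-i\delta\tau-(1-q)\varphi. \tag{14}
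$$

Note that $|\omega|\le1$, $|1-\omega|\le|A|$ and $\operatorname{Re}A\ge q+(1-\operatorname{Re}\varphi)/2$.

In the rational case of (A.2), let $d\mathbb Z$ be the group generated by the jump values. In the irrational case, let $\alpha=\chi''/\chi'$ be the specified ratio and put $d=|\chi'|$. Write $\tau=2\pi m/d+\tau'$ with $m$ an integer and $|\tau'|\le\pi/d$. In both cases $1-\operatorname{Re}\varphi(\tau)\ge\kappa\tau'^2$. Fix $\varepsilon_1\in(0,1)$ and split (14) into three parts.

*The part $m=0$.* The mean is zero, so $|\operatorname{Im}\varphi|\le C\tau^2$. Put $A_0=q-i\delta\tau+v\tau^2/2$. Both $|A|$ and $|A_0|$ are at least $\kappa(q+\tau^2+\delta|\tau|)$, and $|A-A_0|\le C(|\tau|^3+q\tau^2)$. Thus

$$
|\omega^{j_0}/A-1/A_0|\le j_0+C+C/(|\tau|+\delta).
$$

Up to an error $O\{j_0\delta+\delta\log(1/\delta)\}$, this part therefore equals

$$
\frac\delta{2\pi}\int_{\mathbb R}\frac{e^{-i\tau z}}{A_0}\,d\tau=\frac{\delta}{\sqrt{\delta^2+2qv}}\exp\Big\{-\frac zv\big(\sqrt{\delta^2+2qv}-\delta\big)\Big\}\qquad(z\ge0).
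$$

The right side tends to one as $q\downarrow0$.

*The part $1\le|m|\le\varepsilon_1/\delta$.* In the rational case $\varphi$ is periodic, so $|\operatorname{Im}\varphi|\le C\tau'^2$ and $|A|\ge\kappa(\tau'^2+\delta|m|)$. The $m$th interval contributes at most $C\sqrt{\delta/|m|}$, and the total is at most $C\sqrt{\varepsilon_1}$.

In the irrational case, the two values $\chi'$ and $\chi''$ give $1-\operatorname{Re}\varphi\ge\kappa(\tau'^2+\langle m\alpha\rangle^2)$. Also $|A|\ge|1-i\delta\tau|-1\ge\kappa\delta^2m^2$. The $m$th interval thus contributes at most

$$
C\delta/(\langle m\alpha\rangle+\delta|m|),
$$

which tends to zero for each fixed $m$.

Consider a block $M\le|m|<2M$ with $\delta M\le1$, and put $\ell=\min\{M,\lceil(\delta M)^{-1/(\nu+1)}\rceil\}$. Among $\ell$ consecutive integers, at most one has $\langle m\alpha\rangle<\kappa\ell^{-\nu}/2$, where $\kappa$ and $\nu$ are the constants for $\alpha$. These exceptional integers contribute at most $C/\ell$ in total, and the others at most $C\delta M\ell^\nu$. The block therefore contributes at most $C/M+C(\delta M)^{1/(\nu+1)}$.

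Sum over dyadic $M\ge M_0$, let $\delta\downarrow0$, and then let $M_0\to\infty$. The upper limit of this part is at most $C\varepsilon_1^{1/(\nu+1)}$.

*The part $|m|>\varepsilon_1/\delta$.* After the substitution $\tau_1=\delta\tau$, this is at most

$$
\int_{|\tau_1|\ge\pi\varepsilon_1/d}\frac{(1+\tau_1^2)^{-j_0/2}}{(1+\tau_1^2)^{1/2}-1}\,d\tau_1,
$$

which tends to zero as $j_0\to\infty$.

Now let $q\downarrow0$, $\delta\downarrow0$, $j_0\to\infty$ and $\varepsilon_1\downarrow0$, in that order. This proves $U(z)\to1$.

Put $\Pi(z)=\Pr\{R(z)\ge1\}$. By the strong Markov property,

$$
\Pr\{R(z)\ge j\}=\Pi(z)\Pi(0)^{j-1}\quad(j\ge1),\qquad U(z)=\frac{\Pi(z)}{1-\Pi(0)}.
$$

Taking $z=0$ gives $\Pi(0)\to1/2$. Taking $z\to\infty$ then gives $\Pi(z)\to1/2$. This proves the limit law, and it also shows that $\sup_zU(z)\le C$.

Finally, the expected time that $Y$ spends in an interval of length $2w$ is $\delta^{-1}$ times the integral of $U$ over that interval. By the compensation formula, this is also the expected number of $j$ with $Y(T_j-)$ in the interval. Summing over the finitely many jump values gives (12). ∎

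Lemma A5 is false without an arithmetic condition. Let $\chi_1$ be a centered Bernoulli variable with success probability $\mu$, and take $\delta=\mu-l/m>0$ with $l,m$ integers. For multiples $j\le\delta^{-2}$ of $m$, Stirling's formula gives $\Pr(\Sigma_j=-\delta j)\gamma_j(j)\ge\kappa/j$. By (13), $U(0)\ge\kappa m^{-1}\log\{1/(m\delta^2)\}$. This is unbounded along a sequence of $\delta$ if $\mu$ is sufficiently well approximated from below by rationals.

**Proof of Theorem 1.**

*Step 1: selecting a window.* Take a grid of mesh $L/n$, with a uniform random shift that is independent of the data. Consider the windows formed from its intervals. There are at most $n^{K_0}$ of them.

Let $\mathcal F_J$ be generated by the shift, the observations outside $\bigcup_kJ_k$, and the counts $M_{k,y}=\#\{i:x_i\in J_k,\,y_i=y\}$. Let $\mathcal G_J\in\mathcal F_J$ be the event that:

- $\Psi_J$ has the Jacobian bounds and the unique zero asserted in Lemma A2;
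- $|M_{k,y}-L\rho(a_k)P_{t_k}(y)|\le C\Lambda\sqrt L$ for all $k$ and $y$;
- each $\bar s_k$ lies in $J_k$, at distance at least $L/(n\Lambda)$ from its endpoints.

On $\mathcal E$ the first two conditions hold automatically. By Lemma A3, on $\mathcal E\cap\mathcal G_J$ the window contains $\hat s$, and it contains $\sigma(\beta)$ for every limit solution. So on $\mathcal E$ at most one $\mathcal G_J$ occurs.

One does occur if every $\hat s_k$ is at least $2L/(n\Lambda)$ from the grid. Given the data, this has probability $1-O(1/\Lambda)$. Since $n^{K_0}\Pr(\mathcal E^c)\to0$,

$$
E\Big|\sum_J\mathbf 1_{\mathcal G_J}-1\Big|\to0. \tag{15}
$$

*Step 2: counting.* Call $J$ *clear* if $|Y_k(x)+e|>\sqrt\theta\,h$ for every $k$, every $e\in\mathcal D$, and every $x$ that is a design point in $J_k$ or an endpoint of $J_k$. At a design point this also bounds the left limit of $Y_k$ away from zero. Work on $\mathcal E\cap\mathcal G_J$ with $J$ clear.

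By (8) and Lemma A4, no limit solution has a crossing at a design point. Thus every limit solution is a solution.

The design points cut each $J_k$ into open gaps. On a product of gaps $\beta_s$ is constant, and it is the only possible solution with its crossings in those gaps. It is such a solution exactly when, for every $k$, the monotone function $\eta_{\beta_s}-t_k$ changes sign across the $k$th gap.

By Lemma A4 with $e_k=0$, this function has the same signs at the two ends of the gap as the one-sided limits of $Y_k$. Moreover, $Y_k$ is linear on the gap. Therefore

$$
R_n=\prod_{k=1}^{K_0}R_{n,k},\qquad R_{n,k}=\#\{x\in J_k:Y_k(x)=0\}. \tag{16}
$$

*Step 3: the conditional law.* Condition on $\mathcal F_J$ and suppose that $\mathcal G_J$ holds. All error terms in this step are uniform in $J$ and in the conditioning.

The positions of the observations in the window are independent. Those in $J_k$ with response $y$ have density proportional to $P_{f(x)}(y)\rho(x)$, which is uniform up to a factor $1+O(L/n)$. Making them exactly uniform changes their joint law by $O(L^{3/2}/n)=o(1)$ in total variation, by the Hellinger bound for product measures. We do so. The processes $Y_k$ are conditionally independent.

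Fix $k$. Use the coordinate $u=n\rho(a_k)(x-\bar s_k)$, and multiply $Y_k$ by the sign of $f'(a_k)$. It then has a known positive slope $\delta\asymp h$. At an observation with response $y$ it jumps by $-\chi_{t_k}(y)$, which has mean zero under $P_{t_k}$. Put $L_1=Ln^{-\epsilon/8}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the following holds with probability $1-o(1)$. In every subinterval of $J_k$, the count of each response $y$ is $P_{t_k}(y)$ times the length in $u$, up to $O(\Lambda\sqrt L)$. In that case $|Z_k|\le C\Lambda\sqrt L=o(\delta L_1)$ throughout $J_k$. Hence $|Y_k|\ge\delta L_1/2\to\infty$ for $|u|\ge L_1$. The value at $u=-L_1$ is $-z$, with $z\sim\delta L_1$.

Condition further on the observations to the left of $-L_1$. The remaining length $L'$ is at least $\kappa L/\Lambda$. With probability $1-o(1)$, the remaining count of response $y$ is $P_{t_k}(y)L'+O(\Lambda\sqrt L)$. The number of these observations that fall in $(-L_1,L_1]$ is binomial, with success probability $2L_1/L'=o(1)$ and mean

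$$
2L_1P_{t_k}(y)+O(\Lambda^2L_1/\sqrt L)=2L_1P_{t_k}(y)+o(\sqrt{L_1}).
$$

It is therefore within $o(1)$ in total variation of a Poisson variable with mean $2L_1P_{t_k}(y)$. These numbers are independent over $y$, and given them the positions are uniform.

Consequently, on $(-L_1,L_1]$ the process $Y_k$ can be coupled, with probability $1-o(1)$, to $Y(u+L_1)-z$. Here $Y$ is as in Lemma A5, with jumps $-\chi_{t_k}(y)$, $y\sim P_{t_k}$. Doob's inequality on dyadic blocks gives

$$
\Pr\Big\{\sup_{u\ge L_1}\frac{|Y(u)-\delta u|}u>\frac\delta{10}\Big\}\le\frac C{\delta^2L_1}\to0 .
$$

So with probability $1-o(1)$, $Y$ does not visit $z$ after time $3L_1/2$, and $R_{n,k}=R(z)$.

If $t_k$ is a jump level, Lemma A5 gives the law of $G_k$ in the limit. Otherwise $Y$ is a straight line, $R(z)=1$, and (12) is immediate. In both cases (12) shows that $J$ is clear with conditional probability $1-O(\sqrt\theta)-o(1)$.

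Summing over $J$ with (15) and (16) proves the limit law and the assertion about limit solutions. The distance bound follows from Lemma A3(i). ∎

**Proof of Theorem 2.** Fix $k$ such that $t_k$ is a jump level, and use the coupling above. After any visit to $z$, the accumulated jumps form a centered compound Poisson process $W$ whose law does not depend on $n$.

The event $\liminf_{D\to\infty}D^{-3/2}\int_0^DW\le-1$, with $D$ running through the integers, has positive probability by the central limit theorem. It is a tail event, so it has probability one. The number of visits is tight. Hence, for any $\varepsilon_1>0$, there is a constant $D_*$ such that the following holds with probability at least $1-\varepsilon_1-o(1)$. After every visit, $\int_0^DW<-1$ for some integer $D\le D_*$, and the number of jumps within time $D_*+1$ is bounded by a constant.

Let $\beta$ be an admissible solution and put $s=\sigma(\beta)$. By Lemma A4, $s_k$ is within $O(\theta)$, in the coordinate $u$, of a visit in the same gap. Take the corresponding $D$, write $n_k=n\rho(a_k)$, and put

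$$
\beta'=\beta-\frac{f'(a_k)D}{n_k}\,\frac{\mathbf b(s_k)}{\|\mathbf b(s_k)\|^2}\in\mathcal B .
$$

The other crossings do not move. For bounded $u$, (7) gives

$$
\eta_{\beta'}(s_k+u/n_k)-t_k=f'(a_k)(u-D)/n_k+o(1/n).
$$

Since $\Psi_s(\beta)=\mathbf 0$, the primitive of $\Psi_s$ changes by only $O(N/n^2)=o(1/n)$ between $\beta$ and $\beta'$. The remaining change in $\mathcal Q$ comes from the observations whose fitted values pass through $t_k$. Thus

$$
\begin{aligned}
\mathcal Q(\beta')-\mathcal Q(\beta)&=\sum_{s_k<x_i<\sigma_k(\beta')}\int_{t_k}^{\eta_{\beta'}(x_i)}(\psi_{k-1}-\psi_k)(y_i,t)\,dt+o(1/n)\\
&=-\frac{|f'(a_k)|}{n_k}\int_0^DW(u)\,du+o(1/n)>0 .
\end{aligned}
$$

As $\varepsilon_1$ is arbitrary, the theorem follows. ∎

## B Proof of Proposition 1

The critical levels solve $(y-\mu)^2=c^2V(\mu)$ for finitely many $y$, so they are finite in number. Between them the sets of clipped responses are fixed, and $\xi$ and $\zeta$ are given by formulas that extend smoothly past the endpoints. Chebyshev's inequality gives $1\le\zeta\le(1-c^{-2})^{-1}$.

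The score has mean zero by construction. Furthermore,

$$
\frac{\partial}{\partial t'}E_{t'}\phi_c\{r(\cdot,t)\}=\frac{\mu'(t')}{V\{\mu(t')\}}\operatorname{cov}_{t'}\big[\phi_c\{r(y,t)\},\,y\big].
$$

This is positive, because $\phi_c\{r(y,t)\}$ is nondecreasing and nonconstant in $y$. It is also continuous on $\bar I^2$, and hence bounded below. Integrating from $t$ to $t'$ proves (A.1). The same argument covers the two scalings of Section 4.3, which are positive, continuous and smooth between critical levels.

Since $\xi$ is continuous in $t$, we have $\chi_t(y)=\{\zeta(t+)-\zeta(t-)\}\xi(y,t)$. The ratios in (A.2) are therefore those of $\phi_y-\bar\phi$, where $\phi_y=\phi_c\{r(y,t)\}$ and $\bar\phi=E_t\phi_y$. If $c$ is algebraic, then at a critical level $\mu$ and all the $\phi_y$ are algebraic.

In the binomial case $\bar\phi$ is algebraic too. Every ratio is then rational or an algebraic irrational, and Liouville's theorem gives (A.2).

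In the Poisson case $\bar\phi=c-Be^{-\mu}$, where $B=\sum_y(c-\phi_y)\mu^y/y!$ is a finite sum, positive and algebraic. Comparing $y=0$ with a response clipped at $c$ gives the ratio

$$
\frac{\phi_0-\bar\phi}{c-\bar\phi}=1-\frac{c-\phi_0}{B}\,e^{\mu},\qquad c-\phi_0>0 .
$$

This is irrational by Lindemann's theorem. Mahler (1932) proved that, for algebraic $\mu\ne0$, the number $e^\mu$ is algebraically independent of every Liouville number. The ratio is therefore not a Liouville number, and (A.2) holds. ∎
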